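# INVERSE LINEAR BANDITS FOR EVERY NO-REGRET DEMONSTRATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverse bandit methods estimate rewards from the actions of a learning agent. For linear bandits, existing guarantees are tied to particular algorithms. We determine what a demonstration reveals when all that is known about the demonstrator is a high-probability regret bound. On every action set, the answer is the feasible region of an explicit linear program. The true parameter is feasible with high probability. Conversely, for every action sequence, a single no-regret algorithm generates that sequence under all feasible parameters. The two statements match up to constant factors in the regret bound and the confidence radius.

Given the optimal reward, one run of any $\sqrt t$-regret algorithm with sufficiently high confidence, including linear Thompson sampling, therefore confines each suboptimality gap to an interval roughly of the form $[g,\sqrt g]$. We prove that this resolution is optimal up to absolute constants, find its analogue for other regret rates, and show that it disappears at regret $t^{2/3}$. For $m$ demonstrations of length $T$ in dimension $d$, and failure probability $\delta$, it suffices that $m\log(1/\delta)$ be of order $d\log T$, whereas $d^{1-\varepsilon}$ does not suffice. The estimation guarantee extends to tabular Markov decision processes.

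## 1 INTRODUCTION

An optimal policy says little about the reward behind it, because it is optimal for many rewards (Ng & Russell, 2000). Guo et al. (2021) showed that an agent who is still learning reveals much more: one run of UCB or successive elimination determines the gaps of a multi-armed bandit. Guha et al. (2024) carried this idea to linear bandits with a Phased Elimination demonstrator. The paper *Inverse Linear Bandits via Linear Programs*, cited below as ILB, gave one estimator for both Phased Elimination and LinUCB on general action sets, and asked for extensions to other demonstrators such as Thompson sampling.

Each of these results analyzes the decision rule of a named algorithm. An observer seldom knows that rule. The underlying question is whether rewards are revealed *by the fact that the agent learns well*, and if so, how precisely. The available evidence is negative. Abdel Sadek et al. (2026) show that low regret on the instance at hand reveals nothing beyond the best action.

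However, a regret guarantee covers all instances, including those that the demonstrator has not yet ruled out. Let $\bar a_t$ be the average of the first $t$ actions and $V_t$ their design matrix. If the regret is promised to be at most $R(t)$, it should be that small throughout a $V_t$-ellipsoid around the true parameter. For an ellipsoid of radius $\gamma$ centered at $\theta$, this says

$$\langle a-\bar a_t,\theta\rangle+\gamma\|a-\bar a_t\|_{V_t^{-1}}\le R(t)/t\qquad\text{for every action }a.\tag{1}$$

These constraints are linear in $\theta$ and involve only the observed actions. We show that they capture everything a regret guarantee reveals.

The constraints of ILB say that played actions must be good. If the model contains constant rewards, as multi-armed bandits do, a flat reward satisfies all of them. Constraint (1) adds that neglected actions must be bad, so it bounds gaps from both sides.

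**Our Contributions.**

- We prove that (1) is necessary (Theorem 4) and sufficient (Theorem 1) for a parameter to explain a demonstration of some no-regret learner, up to the stated changes in $R$ and $\gamma$. This holds on every action set, and sufficiency holds for each individual sequence.
- We find the worst-case resolution of gap estimation, up to absolute constants, as a function of the regret bound (Theorems 2 and 5). The upper and lower bounds differ by no factor of $d$ or $\log T$.
- We identify a quantity that every $\sqrt t$-regret learner reveals up to a multiplicative factor: the regret cost of measuring each direction (Theorem 6).
- We nearly determine the trade-off between the demonstrator's confidence level and the number of demonstrations (Theorems 3 and 7).
- We extend the estimation guarantee to tabular reinforcement learning (Theorem 8).

## 2 RELATED WORK

**Inverse Bandits.** Guo et al. (2021) note that explore-then-commit can conceal rewards. They also note that an estimator based on pull counts is inconsistent if the learner is only known to be instance-optimal up to constants. Petriconi et al. (2026) recover a learner's internal beliefs from estimated sampling probabilities, within a family of policies related to Thompson sampling. The impossibility result of Abdel Sadek et al. (2026) uses a learner that always plays one action. That learner has linear regret on other instances, so our assumption excludes it.

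**Revealed Preference.** Characterizing rational behavior by linear inequalities goes back to Afriat (1967). Nekipelov et al. (2015) infer bidders' values from low realized regret, which corresponds to $\gamma=0$ in (1). Hartline et al. (2025) audit pricing algorithms using the largest regret compatible with their data, including the feedback received. Constraint (1) is a similar pessimistic test. Our observer sees no feedback, and we prove that every no-regret learner passes.

**Stochastic Linear Bandits.** Our necessity proof is a change of measure (Lai & Robbins, 1985; Kaufmann et al., 2016). Lattimore & Szepesvári (2017) derive an asymptotic relative of (1) for the expected design matrix. Our three-action example adapts their informative-action construction. Banerjee et al. (2023) bound the spectrum of the expected design matrix on curved action sets. An observer sees only the realized matrix, and Theorem 3 shows that this distinction matters. Our constructions also use the familiar device of running a strategy until a test fails and then switching (e.g., Bubeck & Slivkins, 2012).

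## 3 PROBLEM FORMULATION

**Stochastic Linear Bandits.** The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Let $\|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|$, with unit ball $\Theta$. In round $t\le T$, where $T\ge3$, the demonstrator plays $a_t$ and receives $\langle a_t,\theta^*\rangle+\eta_t$. Here $\theta^*\in\Theta$, and the $\eta_t$ are independent standard Gaussians. Define

$$\Delta_\theta(a)=\max_{b\in\mathcal A}\langle b-a,\theta\rangle,\quad \mathrm{Reg}_t(\theta)=\sum_{s\le t}\Delta_\theta(a_s),\quad V_t=\sum_{s\le t}a_sa_s^\top,\quad \bar a_t=\frac1t\sum_{s\le t}a_s .$$

Write $\Delta=\Delta_{\theta^*}$ and $\mu^*=\max_a\langle a,\theta^*\rangle$.

**Demonstrators.** A *budget* is a positive nondecreasing function $R$ with $R(t)/t$ nonincreasing. An *$(R,\delta)$-learner* is any algorithm, possibly randomized, such that

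$$\mathbb P_\theta\big(\mathrm{Reg}_t(\theta)>R(t)\big)\le\delta\qquad\text{for all }\theta\in5\Theta\text{ and }t\le T.$$

The factor 5 keeps $\theta^*$ away from the boundary of the class covered by the guarantee. Set

$$\Gamma=\sqrt{2\log(1/\delta)},\qquad \Lambda=\sqrt{2(d+2)\log(9T)}.$$

Throughout, $\Gamma\ge4$ and $R(t)\ge\Gamma\sqrt t$.

By John's theorem, there are coordinates in which $\|a\|_2\le1$ on $\mathcal A$ and $\|\theta\|_2\le\sqrt d$ on $\Theta$. In these coordinates, LinUCB is an $(R_0,\delta/2)$-learner with $R_0(t)=O((\Gamma+\Lambda)\sqrt{dt\log T})$ (Abbasi-Yadkori et al., 2011). Phased Elimination and linear Thompson sampling (Agrawal & Goyal, 2013), tuned to confidence $\delta$, have budgets $\mathrm{poly}(d,\log(T/\delta))\sqrt t$.

**Inverse Linear Bandits.** The observer sees $a_1,\dots,a_T$ but no rewards. As in ILB, it is given $\mu\in[\mu^*,\mu^*+\kappa]$.

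Call round $t$ *active* for $R$ if $R(t)\le t$. Let $\mathcal P(R,\gamma)$ be the set of $\theta\in\Theta$ that satisfy (1) in every active round. The set is empty if $V_t$ is singular in such a round. For finite $\mathcal A$ it is a polytope. Since $\mathrm{Reg}_t(\theta)=t\max_a\langle a-\bar a_t,\theta\rangle$, the condition in round $t$ is equivalent to

$$\mathrm{Reg}_t(\theta+v)\le R(t)\quad\text{whenever }\|v\|_{V_t}\le\gamma.\tag{2}$$

Our bounds are expressed through the *resolution*

$$\omega(g)=\min\Big\{1,\ \min_{t\le T}\frac{\sqrt{R(t)}}{\Gamma}\Big(g+\frac{R(t)}t\Big)\Big\}.$$

For $g\le1$, optimizing over $t$ gives the following.

- If $R(t)=C\sqrt t$, then $\omega(g)\asymp\min\{1,(C/\Gamma)(g+C/\sqrt T)^{1/2}\}$.
- If $R(t)=Ct^\alpha$ with $1/2\le\alpha<2/3$ and $g\ge R(T)/T$, then $\omega(g)$ scales as $g^{(2-3\alpha)/(2-2\alpha)}$, up to factors depending on $C$ and $\Gamma$.
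- If $R(t)=Ct^\alpha$ with $\alpha\ge2/3$, then $\omega\equiv1$.

## 4 FUNDAMENTAL LIMITS FOR ARBITRARY DEMONSTRATORS

We first show that feasible parameters cannot be excluded. Algorithm 1 follows a prescribed sequence, or *script*, for as long as it can certify that doing so is safe. Let $\tilde\theta_t$ be any least-squares estimate from the first $t$ rounds, with $\tilde\theta_0=0$ and $V_0=0$. Put $r=\sqrt d+\sqrt{2\log(4T^2/\delta)}$.

---

**Algorithm 1** Scripted Demonstrator

**Input:** script $a_1,\dots,a_T$, budget $R$, fallback learner. In round $t$:

1. Let $\mathcal C_t=\{\theta'\in5\Theta:\|\theta'-\tilde\theta_{t-1}\|_{V_{t-1}}\le r\}$.
2. If $t$ is inactive, or the script has $\mathrm{Reg}_t(\theta')\le R(t)$ for all $\theta'\in\mathcal C_t$, play $a_t$.
3. Otherwise, switch permanently to a fresh copy of the fallback learner.

---

**Theorem 1.** *Let the fallback be an $(R_0,\delta/2)$-learner, let $t_0$ be the number of inactive rounds, and put*

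$$R^+(t)=\max\{R(t),10\min(t,t_0)\}+R_0(t)\le10R(t)+R_0(t).$$

*For every script, Algorithm 1 is an $(R^+,\delta)$-learner. Under every $\theta\in\mathcal P(R,\Gamma+5\Lambda)$, it plays the entire script with probability at least $1-1/T$.*

Consider any rule that maps a demonstration to a set, and that covers the truth with probability above $1/T$ for all $(R^+,\delta)$-learners. By Theorem 1, its output contains $\mathcal P(R,\Gamma+5\Lambda)$ on *every* sequence. A rule that also uses $\mu$ must retain all points of this region whose optimal reward is compatible with $\mu$.

The next result shows how large the region can be.

**Theorem 2.** *Let $d=2$, $\Gamma\ge\Lambda$, $R(t)\ge2400\,\Gamma\sqrt t$ and $g\ge0$. There are a set of three actions, an action $a^\circ$ in it, an $(R,\delta)$-learner and a script with the following property. For every $g'\in[g,\omega(g)/6000]$, some $\theta\in\Theta$ has optimal reward $1/2$, has $\Delta_\theta(a^\circ)=g'$, and makes the learner play the script with probability at least $1-1/T$.*

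Thus gaps $g$ and $\omega(g)/6000$ are indistinguishable, even to an observer who knows the learner's code and $\mu^*$. The learner evaluates $a^\circ$ indirectly, by playing a bad but informative action on a fixed schedule.

The last limit concerns the confidence level.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $A$ such that, for infinitely many $d$, some action set in $\mathbb R^d$ contains an action $a^\circ$ with the following property. Let $T\ge d$, $R(t)=d^A\sqrt t\log T$ and*

$$m\log(1/\delta)\le d^{1-\varepsilon}.$$

*Consider any test that is given $\mu^*$ and $m$ independent demonstrations of one unknown $(R,\delta)$-learner, and must decide between $\Delta(a^\circ)=0$ and $\Delta(a^\circ)\ge1/16$. For some such learner and some $\theta^*$, it errs with probability at least $1/3$.*

## 5 WARMUP: THE TRUE PARAMETER IS FEASIBLE

**Theorem 4.** *Suppose $\Gamma>2\Lambda$. For every $(R,\delta)$-learner and every $\theta^*\in\Theta$, with probability at least $1-1/T$,*

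$$\theta^*\in\mathcal P(R+2,\ \Gamma-2\Lambda).$$

The idea is that a violation of (2) exhibits a parameter that is statistically close to $\theta^*$ and under which the learner has broken its guarantee. Such a parameter can depend on the run, which accounts for the loss of order $\Lambda$.

*Remark on sharpness.* If $R\ge R_0$ and $\Gamma\ge4\Lambda$, the budgets and radii in Theorems 1 and 4 agree up to absolute constants. The ratio of the radii tends to one as $\Gamma/\Lambda\to\infty$. Once $R(t)\ge10t_0$, we have $R^+=R+R_0$.

*Remark on the confidence level.* The hypothesis asks that $\log(1/\delta)$ be of order $d\log T$. The optimality result for LinUCB in ILB (its Theorem 6) similarly requires $\log(1/\delta)=\Omega(d\log(1+T/d))$. By Theorem 3, nearly this much is necessary for a single demonstration of an unknown learner.

## 6 UNIVERSAL INVERSE ESTIMATOR

### 6.1 Reward Estimator for One Demonstration

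---

**Algorithm 2** Universal Reward Estimator

**Input:** $a_1,\dots,a_T$, $\mu$, $\kappa$, budget $\rho$, radius $\gamma$.

1. Let $\mathcal F$ consist of all $\theta\in\mathcal P(\rho,\gamma)$ such that $\langle a,\theta\rangle\le\mu$ for all $a$, and $\langle\bar a_t,\theta\rangle\ge\mu-\kappa-\rho(t)/t$ for all $t$ active for $\rho$.
2. For each action $a$, return the minimum $L(a)$ and the maximum $U(a)$ of $\mu-\langle a,\theta\rangle$ over $\mathcal F$.

---

For finite $\mathcal A$, each endpoint is a linear program with $d$ variables and $O(T|\mathcal A|)$ constraints.

**Theorem 5.** *Suppose $\Gamma\ge4\Lambda$. Run Algorithm 2 with $\rho=2R$ and $\gamma=\Gamma/2$ on one demonstration of any $(R,\delta)$-learner. With probability at least $1-1/T$, we have $\theta^*\in\mathcal F$, and the following hold for all $a\in\mathcal A$.*

1. *If $\kappa=0$, then $L(a)\le\Delta(a)\le U(a)\le20\,\omega(L(a))$.*
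2. *If $R(t)=C\sqrt t$, then $U(a)=O(C/\Gamma)\cdot\big((L(a)+C/\sqrt T)^{1/2}+\kappa\big)$ for any $\kappa\ge0$.*

By Theorem 2, the first bound is optimal up to an absolute constant. The following remarks are proved in Appendix C.

*Remark on hyperparameters.* Suppose $R(t)=C\sqrt t$, with $C$ and $\delta$ unknown. Use $\gamma=1$ and $\rho(t)=\hat C\sqrt t$, where $\hat C\in\{1,2,4,\dots\}$ is the smallest value making $\mathcal F$ nonempty. Return any $\hat\theta\in\mathcal F$. If $g$ is the smaller of $\mu-\langle a,\hat\theta\rangle$ and $\mu-\langle a,\theta^*\rangle$, then the larger is $O(C)\cdot((g+C/\sqrt T)^{1/2}+\kappa)$.

*Remark on knowing $\mu$.* If the model contains constant rewards, gaps can be estimated without $\mu$. Part 1 holds with $L(a)$ and $U(a)$ replaced by the extremes of $\Delta_\theta(a)$ over $\mathcal P(2R,\Gamma/2)$.

*Remark on LinUCB and Phased Elimination.* Let $\kappa=0$ and $2R(T)\le T$. Let $\hat\theta$ minimize $\sum_t(\mu-\langle a_t,\theta\rangle)^2$ over $\mathcal F$, and put $Q=\sum_t\Delta(a_t)^2$. After adding $3R(T)/T$ to each, $\mu-\langle a,\hat\theta\rangle$ and $\Delta(a)$ agree within a factor $1+2\sqrt Q/\Gamma$. For the two demonstrators of ILB, this factor is $O(\sqrt{d\log T})$.

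### 6.2 What Every Learner Reveals

Although individual gaps can be concealed, the cost of information cannot. Let $R(t)=C\sqrt t$ and $\epsilon=2C/\sqrt T$. For $u\in\mathbb R^d$, define

$$\mathrm{price}(u)=\inf\Big\{\sum_b\xi(b)(\Delta(b)+\epsilon):\ \sum_b\xi(b)bb^\top\succeq uu^\top\Big\},$$

where $\xi\ge0$ has finite support in $\mathcal A$. This is the least regret at which $\langle u,\theta^*\rangle$ can be measured with unit variance, with a surcharge of $\epsilon$ per pull. It does not depend on the learner's decision rule.

**Theorem 6.** *Suppose $\Gamma\ge4\Lambda$ and $\epsilon\le1$. Let $W=\sum_{t\le T}a_ta_t^\top/\sqrt t$. For every $(C\sqrt t,\delta)$-learner, with probability at least $1-1/T$, all $u$ satisfy*

$$\frac{\Gamma^2}{432\,C}\|u\|_{W^{-1}}^2\le\mathrm{price}(u)\le12\,C\log T\,\|u\|^2_{W^{-1}}.$$

Hence all such learners produce the same $W$, up to a factor $O((C/\Gamma)^2\log T)$ in the positive semidefinite order. This is an algorithm-independent counterpart of the design-matrix comparisons in ILB.

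For linearly independent actions, $\mathrm{price}(a)=\Delta(a)+\epsilon$. The square-root loss therefore arises only when an action can be measured more cheaply through other actions.

### 6.3 Several Demonstrations

**Theorem 7.** *Let $\kappa=0$, $\delta\le2^{-24}$ and $m\log(1/\delta)\ge12\Lambda^2$. There is an estimator that, from $m$ independent demonstrations of any $(R,\delta)$-learner, outputs intervals satisfying*

$$L(a)\le\Delta(a)\le U(a)\le40\,\omega(L(a))\qquad\text{for all }a$$

*with probability at least $1-1/T$.*

We make no claim about the running time of this estimator.

By Markov's inequality, an algorithm with expected regret at most $\bar R(t)$ is a $(2^{24}\bar R,2^{-24})$-learner. So $O(d\log T)$ demonstrations suffice under an expected-regret guarantee alone. Conversely, the learners in Theorem 3 with $\delta=1/T$ have expected regret at most $R(t)+10$. So $d^{1-\varepsilon}/\log T$ demonstrations do not suffice in general.

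## 7 EXTENSION TO MARKOV DECISION PROCESSES

Consider an episodic MDP with horizon $H$, a fixed initial state, and a finite set $Z$ of step-state-action triples. The mean rewards are $\theta^*\in[-1,1]^Z$, and each reward carries independent standard Gaussian noise. Let $q_\pi(z)$ be the probability that policy $\pi$ visits $z$, and let $\Delta_\theta(\pi)=\max_{\pi'}\langle q_{\pi'}-q_\pi,\theta\rangle$.

The demonstrator chooses a policy $\pi_t$ before episode $t$. Define $(R,\delta)$-learners as before, using $\sum_{s\le t}\Delta_\theta(\pi_s)$ as the regret and $\theta\in[-5,5]^Z$. Let $N_t(z)$ count the visits to $z$ in the first $t$ episodes. The observer outputs the cost function

$$\hat c(z)=\min\Big\{2H,\ \min_{t\le T}\frac{3R(t)}{N_t(z)}\Big\}.$$

This requires neither the transition probabilities nor the demonstrator's policies.

**Theorem 8.** *Suppose also that $R(t)\ge H\Gamma^2$. With probability at least $1-3|Z|T^2\delta^{1/4}$, every policy $\pi$ satisfies*

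$$\Delta(\pi)\le\langle q_\pi,\hat c\rangle\le19|Z|\sqrt H\,\min_{t\le T}\frac{\sqrt{R(t)}}\Gamma\Big(\Delta(\pi)+\frac{R(t)}t\Big).$$

## 8 CONCLUSION

A high-probability regret guarantee alone makes inverse reward estimation possible, and the constraints (1) describe how far it goes. Sharper estimates require further knowledge of the demonstrator. Our results assume Gaussian noise of known variance. It remains open to treat unknown noise distributions and to close the gap between $d^{1-\varepsilon}$ and $d\log T$.

## A PRELIMINARY LEMMAS

Gaps are at most 2 on $\Theta$ and at most 10 on $5\Theta$. Cauchy–Schwarz gives

$$|\langle\bar a_t,v\rangle|\le\|v\|_{V_t}/\sqrt t,\tag{3}$$

so $\|\bar a_t\|_{V_t^{-1}}\le1/\sqrt t$ when $V_t$ is invertible. For $\theta\in\mathcal P(\rho,\gamma)$ and active $t$, constraint (1) implies

$$\mathrm{Reg}_t(\theta)\le\rho(t),\qquad\gamma\|a-\bar a_t\|_{V_t^{-1}}\le\Delta_\theta(a)+\rho(t)/t.\tag{4}$$

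**Lemma 1.** *For an $(R,\delta)$-learner, fixed $\theta'\in5\Theta$, $t\le T$ and $0<\gamma<\Gamma$,*

$$\mathbb P_{\theta^*}\big(\|\theta'-\theta^*\|_{V_t}\le\gamma\ \text{ and }\ \mathrm{Reg}_t(\theta')>R(t)\big)\le e^{-(\Gamma-\gamma)^2/2}.$$

*Proof.* Call the event $E$. Then $\mathbb P_{\theta'}(E)\le e^{-\Gamma^2/2}$. The likelihood ratio of the first $t$ rounds is

$$Y=\frac{d\mathbb P_{\theta^*}}{d\mathbb P_{\theta'}}=e^{M-B/2},\qquad M=\sum_{s\le t}\langle a_s,\theta^*-\theta'\rangle\eta_s,\qquad B=\|\theta'-\theta^*\|^2_{V_t},$$

where $\eta_s$ is the noise under $\theta'$. For $p>1$ we have $\mathbb E_{\theta'}e^{pM-p^2B/2}=1$, so $\mathbb E_{\theta'}[Y^p1_E]\le e^{p(p-1)\gamma^2/2}$. Hölder's inequality gives

$$\mathbb P_{\theta^*}(E)\le\exp\big((p-1)\gamma^2/2-(1-1/p)\Gamma^2/2\big).$$

Take $p=\Gamma/\gamma$. $\square$

**Lemma 2.** *For a fixed script played under $\theta$, $\mathbb P(\|\tilde\theta_t-\theta\|_{V_t}>\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$. In particular, the event $\mathcal E$ that $\|\tilde\theta_t-\theta\|_{V_t}\le r$ for all $t\le T$ has probability at least $1-\delta/(4T)$.*

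*Proof.* The norm is the length of the projection of $(\eta_1,\dots,\eta_t)$ onto a fixed subspace of dimension at most $d$. Apply Gaussian concentration and a union bound. $\square$

We draw all the noise in advance, so $\mathcal E$ is defined even if a learner abandons its script.

**Lemma 3.** *Let $\theta,\theta'\in\Theta$ both have regret at most $\rho\le t$ in round $t$. Put $u=\theta-\theta'$. Then $\sum_{s\le t}\langle a_s-\bar a_t,u\rangle^2\le4\rho$. If also $|\langle\bar a_t,u\rangle|\le\kappa+\rho/t$, then $\|u\|_{V_t}\le3\sqrt\rho+\kappa\sqrt t$.*

*Proof.* The sequences $\langle a_s,u\rangle$ and $\Delta_{\theta'}(a_s)-\Delta_\theta(a_s)$ differ by a constant. Centering minimizes a sum of squares, so

$$\sum_{s\le t}\langle a_s-\bar a_t,u\rangle^2\le\sum_{s\le t}\big(\Delta_{\theta'}(a_s)-\Delta_\theta(a_s)\big)^2\le2\,\mathrm{Reg}_t(\theta)+2\,\mathrm{Reg}_t(\theta')\le4\rho.$$

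Restoring the mean adds at most $\sqrt t(\kappa+\rho/t)\le\kappa\sqrt t+\sqrt\rho$ to the norm. $\square$

The last lemma is an elementary small-ball estimate of the kind studied by Carbery & Wright (2001).

**Lemma 4.** *Let $q\ne0$ be a polynomial of degree at most $\ell\ge1$ in each of $k$ variables. Let $X$ be uniform on $[-1,1]^k$, and let $\|q\|_\infty$ be the maximum of $|q|$ on this cube. Then $\mathbb P(|q(X)|\le\lambda\|q\|_\infty)\le4^k\lambda^{1/(2\ell)}$.*

*Proof.* First let $k=1$ and fix $x^*\in[-1,1]$. For each complex root $z$,

$$\frac{|x^*-z|}{|X-z|}\le Y_z:=\frac3{\min(1,|X-z|)}.$$

Since $\mathbb P(|X-z|\le s)\le s$, we have $\mathbb E\sqrt{Y_z}\le2\sqrt3<4$. Hölder's inequality over the at most $\ell$ roots gives

$$\mathbb E|q(X)|^{-1/(2\ell)}\le4|q(x^*)|^{-1/(2\ell)}.$$

For general $k$, let $x^*$ maximize $|q|$, and apply this bound one coordinate at a time. Markov's inequality finishes the proof. $\square$

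## B MISSING PROOFS IN SECTION 4

### B.1 Proof of Theorem 1

**Regret.** The inactive rounds are $1,\dots,t_0$, and $s<R(s)$ in each of them. This gives $R^+\le10R+R_0$.

Let the true parameter be any $\theta\in5\Theta$. Fix $t$, and let $\tau\le t$ be the number of scripted rounds played by then. If $\tau$ is active, then on $\mathcal E$ we have $\theta\in\mathcal C_\tau$, so $\mathrm{Reg}_\tau(\theta)\le R(t)$. Otherwise $\mathrm{Reg}_\tau(\theta)\le10\min(t,t_0)$.

Conditionally on the history at the switch, the fallback adds more than $R_0(t)$ with probability at most $\delta/2$. The total failure probability is at most $\delta$.

**Following the script.** Let $\theta\in\mathcal P(R,\Gamma+5\Lambda)$. By Lemma 2, with probability at least $1-1/T$, we have $\|\tilde\theta_t-\theta\|_{V_t}\le\sqrt d+2\sqrt{\log T}$ for all $t$.

Any $\theta'\in\mathcal C_t$ has $|\langle a_t,\theta'-\theta\rangle|\le6$. Using $\sqrt d+2\sqrt{\log 2T}\le\sqrt2\Lambda$ and $\Lambda\ge4$, we get

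$$\|\theta'-\theta\|_{V_t}\le r+\sqrt d+2\sqrt{\log T}+6\le\Gamma+2\sqrt2\Lambda+6\le\Gamma+5\Lambda.$$

By (2), the check passes in every active round. $\square$

### B.2 Proof of Theorem 2

**Construction.** Put $\lambda=\omega(g)/3000$, $\rho=R/20$ and $\gamma=\Gamma+5\Lambda\le6\Gamma$. The actions are $e_1=(1,0)$, $e_2=(0,1)$ and $a^\circ=(1,\lambda)$.

For $g'\in[g,\lambda/2]$, let $\theta=(1/2,-g'/\lambda)\in\Theta$. The optimal reward is $1/2$, and the three gaps are $0$, $1/2+g'/\lambda\in[1/2,1]$ and $g'$.

The script uses only $e_1$ and $e_2$. It plays $e_2$ exactly $n_t=\lfloor\min(t,\rho(t))/4\rfloor$ times in the first $t$ rounds. This is possible because $\rho$ is a budget, so the increments of $\min(t,\rho(t))$ lie in $[0,1]$.

**Feasibility.** Fix $t$ active for $\rho$, and write $\rho=\rho(t)$. From $20\gamma\sqrt t\le\rho\le t$ we get $\rho\ge400\gamma^2$ and $\rho/5\le n_t\le\rho/4$. Since $V_t=\mathrm{diag}(t-n_t,n_t)$,

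$$\gamma\|e_1\|_{V_t^{-1}}\le\frac{2\gamma}{\sqrt t}\le\frac{\rho}{10t},\qquad\gamma\|e_2\|_{V_t^{-1}}\le\gamma\sqrt{5/\rho}<\frac12.$$

The definition of $\omega$ gives

$$\lambda\gamma\|e_2\|_{V_t^{-1}}\le\frac{60\lambda\Gamma}{\sqrt{R(t)}}\le\frac{g+R(t)/t}{50}\le g'+\frac{2\rho}{5t}.$$

So each of the three actions $b$ satisfies $\gamma\|b\|_{V_t^{-1}}\le\Delta_\theta(b)+\rho/(2t)$. Moreover,

$$\langle b-\bar a_t,\theta\rangle\le-\Delta_\theta(b)+\frac{\rho}{4t},\qquad\gamma\|\bar a_t\|_{V_t^{-1}}\le\frac{\rho}{20t}.$$

Adding these three bounds shows that $\theta\in\mathcal P(\rho,\gamma)$.

**Fallback.** Use three-armed UCB with bonus $\sqrt{2\ell/N}$ after $N$ pulls, where $\ell=\log(12T/\delta)\le\Gamma^2$. All its confidence intervals hold with probability at least $1-\delta/2$. Then an arm chosen after $N\ge1$ earlier pulls has gap at most $2\sqrt{2\ell/N}$. So the regret is at most $R_0(t)=30+4\sqrt{6\ell t}\le R(t)/2$.

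Theorem 1, applied with budget $\rho$, gives the required learner, since $10\rho+R_0\le R$. $\square$

### B.3 Proof of Theorem 3

**Setup.** Fix an integer $D\ge1$ with $(2D+1)^{\varepsilon/2}\ge2$, and let $k$ be large. Exponents written $O(1)$ depend only on $D$.

Let $\mathcal U_\ell$ be the space of polynomials on $[-1,1]^k$ of degree at most $\ell$ in each variable. The parameters are the functions

$$f_0(x)+yf_1(x)+y^2f_2(x),\qquad f_0,f_1,f_2\in\mathcal U_{2D}.$$

The actions are the evaluation functionals at points $(x,y)\in[-1,1]^{k+1}$. Thus $d=3(2D+1)^k$. Let $a^\circ$ be the point $x=0$, $y=1$.

Put $n=\dim\mathcal U_D=(D+1)^k$. Then $d\ge n\ge d/(3\cdot2^k)\ge d^{1-\varepsilon/2}/3$. Put $j=\lceil\log(4/\delta)\rceil\le2\log(1/\delta)$, so that $mj\le n$ for large $k$. Define

$$\zeta=(100\,n\,4^k)^{-2D},\qquad\sigma=\frac{\zeta}{200n^2},\qquad\lambda=4^{-8D(k+2)}.$$

The reciprocals of all three are $d^{O(1)}$.

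Let $K=\{p\in\mathcal U_D:\|p\|_\infty\le1/2\}$, and let $(X,S)$ be uniform on $[-1,1]^k\times[-1,1]$. For each $p\in K$ we define two worlds. Each has a reference reward $f\in\Theta$ and a random action called a *probe*.

- In world 0, $f=0$ and the probe is $(X,p(X)+\sigma S)$.
- In world 1, $f(x,y)=-(y-p(x))^2/4$ and the probe is $(X,p(X))$.

Both reference rewards have optimal value 0. The gap of $a^\circ$ is 0 in world 0 and at least $1/16$ in world 1.

**The learners.** Choose actions $b_1,\dots,b_d$ with maximal absolute determinant, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). Cramer's rule gives $\|v\|_{\mathcal A}^2\le d\sum_iv(b_i)^2$ for every parameter $v$.

The learner for a given world and $p$ draws $j$ independent probes. Its script cycles through the $b_i$ in rounds that are perfect squares, and through the probes in all other rounds. After each round it checks whether $\|\tilde\theta_t-f\|_{V_t}\le r$. At the first failure it switches to LinUCB with confidence $\delta/2$. If the truth is $f$, it follows its entire script on $\mathcal E$.

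**Regret.** Let the truth be any $f+v\in5\Theta$. The value of $v$ at a probe is a polynomial $h(X,S)$ of degree at most $4D$ in each variable. By Lemma 4, with probability at least $1-4^{-j}\ge1-\delta/4$, some probe has $|h|\ge\lambda\|h\|_\infty$. Assume this event and $\mathcal E$.

Suppose the check passes after a round $t\ge16d^2$. Then $\|v\|_{V_t}\le2r$. Each $b_i$ has been played at least $\sqrt t/(2d)$ times, and each probe at least $t/(4d)$ times. Therefore

$$\|v\|_{\mathcal A}^2\le\frac{8d^2r^2}{\sqrt t},\qquad\|h\|_\infty\le\frac{4r}{\lambda}\sqrt{\frac dt}.\tag{5}$$

In world 0, the quadratic $v(x,\cdot)$ is bounded by $\|h\|_\infty$ at $p(x)$ and $p(x)\pm\sigma$. Interpolation at these points gives $\|v\|_{\mathcal A}\le7\|h\|_\infty/\sigma^2$. Every gap is at most twice this bound.

In world 1, interpolation at $-1,0,1$ gives $|\partial_yv|\le5\|v\|_{\mathcal A}$. With $s=|y-p(x)|$,

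$$(f+v)(x,y)\le-s^2/4+5s\|v\|_{\mathcal A}+\|h\|_\infty\le25\|v\|_{\mathcal A}^2+\|h\|_\infty.$$

Each probe has reward at least $-\|h\|_\infty$, so its gap is at most $25\|v\|^2_{\mathcal A}+2\|h\|_\infty$.

Since $r^2=O(d\log T)$, (5) shows that in either world the probes have gaps at most $d^{O(1)}\log T/\sqrt t$. The square rounds cost at most $10\sqrt t$ in total. So the regret through round $t$ is at most $d^{O(1)}\sqrt t\log T$. This bound is trivial for $t<16d^2$.

The round whose check fails costs at most 10. The fallback adds $O(d\sqrt t\log T)$ with probability at least $1-\delta/2$. For a suitable $A$, every learner constructed is thus an $(R,\delta)$-learner.

**Indistinguishability.** In either world, draw $p$ uniformly from $K$ and run the corresponding learner $m$ times under $f$. Except with probability $m\delta/(4T)<0.001$, the demonstrations are a fixed function of the $mj$ probes. This function is the same in both worlds.

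Let $(X_l,S_l)$, $l\le mj$, generate the probes. Since $mj\le n$, for each $l$ we can choose $q_l\in\mathcal U_D$ with $\|q_l\|_\infty=1$ that vanishes at all $X_{l'}$ with $l'\ne l$. Choose it as a measurable function of those points alone. Lemma 4 gives $\mathbb P(|q_l(X_l)|\le\zeta)\le1/(100n)$.

So with probability at least $0.99$, the polynomial

$$w=\sigma\sum_lS_l\,\frac{q_l}{q_l(X_l)}$$

satisfies $\|w\|_\infty\le1/(200n)$ and $w(X_l)=\sigma S_l$ for all $l$. The probes of world 0 are then $(X_l,(p+w)(X_l))$, while those of world 1 are $(X_l,p(X_l))$.

Given all $(X_l,S_l)$, the polynomials $p$ and $p+w$ are uniform on $K$ and $K+w$. Both sets contain $(1-2\|w\|_\infty)K$. So these two laws are within $2n\|w\|_\infty\le0.01$ in total variation.

The laws of the demonstrations in the two worlds are therefore within $0.03$. The two error probabilities of any test, averaged over $p$, sum to at least $0.97$. $\square$

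## C MISSING PROOFS IN SECTIONS 5 AND 6

Let $\mathcal N\subset4\Theta$ be a $(1/T)$-net of $4\Theta$ in $\|\cdot\|_{\mathcal A}$, with $|\mathcal N|\le(9T)^d$. Replacing $v$ by its nearest net point changes $\|v\|_{V_t}$ by at most 1, and $\mathrm{Reg}_t(\theta^*+v)$ by at most 2. Also,

$$T|\mathcal N|e^{-\Lambda^2/2}\le1/T.\tag{6}$$

### C.1 Proof of Theorem 4

Let $\gamma=\Gamma-2\Lambda$. Apply Lemma 1 with radius $\gamma+1\le\Gamma-\Lambda$ to every $t$ and every $\theta'\in\theta^*+\mathcal N$. By (6), with probability at least $1-1/T$, the following holds for all $t$:

$$\mathrm{Reg}_t(\theta^*+v)\le R(t)+2\quad\text{whenever }v\in4\Theta\text{ and }\|v\|_{V_t}\le\gamma.\tag{7}$$

It remains to remove the restriction $v\in4\Theta$ when $R(t)+2\le t$. In such a round, $\gamma<\sqrt t$.

Suppose some $v\notin4\Theta$ has $\|v\|_{V_t}\le\gamma$. After shrinking $v$ and possibly changing its sign, we have $\|v\|_{\mathcal A}=\langle a,v\rangle=4$ for some $a$. By (3),

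$$\mathrm{Reg}_t(\theta^*+v)/t\ge\langle a-\bar a_t,\theta^*+v\rangle\ge-2+4-\gamma/\sqrt t>1.$$

This contradicts (7). Hence (2) holds with budget $R+2$. $\square$

### C.2 Proof of Theorem 5

**Feasibility.** Theorem 4 gives $\theta^*\in\mathcal P(2R,\Gamma/2)$. The other constraints of $\mathcal F$ follow from (4) and $\mu\in[\mu^*,\mu^*+\kappa]$.

**Width.** For now, let $\rho$ and $\gamma$ be arbitrary. Let $\theta,\theta'\in\mathcal F$ attain $L(a)$ and $U(a)$, put $u=\theta-\theta'$, and fix an active $t$. The constraints give $|\langle\bar a_t,u\rangle|\le\kappa+\rho(t)/t$ and $\Delta_\theta(a)\le L(a)$. Also,

$$U(a)-L(a)=\langle\bar a_t,u\rangle+\langle a-\bar a_t,u\rangle.$$

Bounding the last term by Cauchy–Schwarz, (4) and Lemma 3 yields

$$U(a)\le\kappa+\Big(L(a)+\frac{\rho(t)}t\Big)\Big(1+\frac{3\sqrt{\rho(t)}+\kappa\sqrt t}{\gamma}\Big).\tag{8}$$

**Part 1.** Take $\rho=2R$ and $\gamma=\Gamma/2$. If $t$ is active, then $R(t)\ge\Gamma\sqrt t$ implies $\sqrt{R(t)}\ge\Gamma$. So the right side of (8) is at most $2(1+6\sqrt2)<20$ times the $t$-th term of $\omega(L(a))$.

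If $t$ is inactive, then $R(t)^3\ge\Gamma^2t^2/2$, and that term is at least $1/\sqrt2$. The trivial bound $U(a)\le2$ covers this case, as well as the truncation of $\omega$ at 1.

**Part 2.** Let $\rho(t)=C'\sqrt t$ with $C'\ge\gamma\ge1$, and put $w=L(a)+C'/\sqrt T$. We claim that

$$U(a)=O(C'/\gamma)\,(\sqrt w+\kappa).\tag{9}$$

For $w>1$, this follows from $U(a)\le2+\kappa$. Otherwise $t=\lceil C'^2/w^2\rceil\le T$ is active, with $\rho(t)/t\le w$ and $\sqrt t\le2C'/w$. Substituting in (8) proves (9). Now take $C'=2C$ and $\gamma=\Gamma/2$. $\square$

### C.3 Proofs of the Remarks in Section 6.1

**Hyperparameters.** The feasible set grows with the budget and shrinks with $\gamma$. So $\hat C\le4C$, and both $\hat\theta$ and $\theta^*$ are feasible for $\rho(t)=4C\sqrt t$ and $\gamma=1$. Apply (9).

**Constant rewards.** Suppose $\langle a,\theta_0\rangle=1$ on $\mathcal A$. For $\theta,\theta'\in\mathcal P(\rho,\gamma)$ and active $t$, put $u=\theta-\theta'-\langle\bar a_t,\theta-\theta'\rangle\theta_0$. Lemma 3 gives $\|u\|_{V_t}\le2\sqrt{\rho(t)}$. Also,

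$$\Delta_{\theta'}(a)-\Delta_\theta(a)\le\rho(t)/t+\langle a-\bar a_t,u\rangle.$$

By (4), the extreme gaps satisfy (8) with $\kappa=0$.

**LinUCB and Phased Elimination.** The vector $(\langle a_t,\hat\theta\rangle)_t$ is the projection of $(\mu,\dots,\mu)$ onto a convex set containing $(\langle a_t,\theta^*\rangle)_t$. Hence $\|\hat\theta-\theta^*\|_{V_T}\le\sqrt Q$. By (3) and (4),

$$\tfrac\Gamma2\|a\|_{V_T^{-1}}\le\min\{\Delta(a),\mu-\langle a,\hat\theta\rangle\}+3R(T)/T.$$

Cauchy–Schwarz gives the stated factor.

For both algorithms, the standard bounds recalled in ILB give $Q=O(d\Gamma^2\log T)$ with high probability. For LinUCB, sum $\Delta(a_t)^2=O(\Gamma^2)\|a_t\|^2_{(I+V_{t-1})^{-1}}$ using the elliptical potential bound. For Phased Elimination, phase $\ell$ has $O(d\Gamma^24^\ell)$ rounds with gaps $O(2^{-\ell})$. $\square$

### C.4 Proof of Theorem 6

Put $C'=2C$ and $\gamma=\Gamma/2$. By Theorem 4, we may assume $\theta^*\in\mathcal P(C'\sqrt t,\gamma)$.

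**Lower bound.** Fix an action $b$ and let $w=\Delta(b)+\epsilon\in[\epsilon,3]$. The round $t=\min\{T,\lceil9C'^2/w^2\rceil\}$ is active, and $C'/w\le\sqrt t\le6C'/w$. By (3) and (4), $\gamma\|b\|_{V_t^{-1}}\le3w$. Since $W\succeq V_t/\sqrt t$,

$$\|b\|_{W^{-1}}^2\le\frac{54C'w}{\gamma^2}=\frac{432C}{\Gamma^2}(\Delta(b)+\epsilon).$$

For any admissible $\xi$, taking the trace against $W^{-1}$ gives $\|u\|^2_{W^{-1}}\le\sum_b\xi(b)\|b\|^2_{W^{-1}}$. This proves the lower bound.

**Upper bound.** Since $uu^\top\preceq\|u\|^2_{W^{-1}}W$, placing weight $\|u\|^2_{W^{-1}}/\sqrt t$ on each $a_t$ is admissible. In every round, active or not, $\mathrm{Reg}_t(\theta^*)\le4C\sqrt t$. Summation by parts gives

$$\sum_{t\le T}\frac{\Delta(a_t)+\epsilon}{\sqrt t}\le4C+2C(1+\log T)+4C\le12C\log T.\qquad\square$$

### C.5 Proof of Theorem 7

Say that a run *objects* to $(\theta,t,v)$ if, in that run, $\|v\|_{V_t}\le\Gamma/4$ and $\mathrm{Reg}_t(\theta+v)>2R(t)$.

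Accept $\theta\in\Theta$ if its optimal reward is $\mu$ and, for every $t$ and $v\in\Theta$, fewer than $m/3$ runs object to $(\theta,t,v)$. Let $L(a)$ and $U(a)$ be the infimum and supremum of $\Delta_\theta(a)$ over accepted $\theta$.

**Feasibility.** Fix $t$ and $v'\in\mathcal N$. By Lemma 1, a run has both $\|v'\|_{V_t}\le\Gamma/2$ and $\mathrm{Reg}_t(\theta^*+v')>R(t)$ with probability at most $\delta^{1/4}$. This happens in at least $m/3$ runs with probability at most

$$2^m\delta^{m/12}\le\delta^{m/24}\le e^{-\Lambda^2/2}.$$

An objection to $(\theta^*,t,v)$ implies these two conditions for the net point nearest to $v$. By (6), $\theta^*$ is accepted with probability at least $1-1/T$.

**Width.** Let $\theta,\theta'$ be accepted, and fix $t$ with $\rho=2R(t)\le t$. Put $s=\Gamma/(12\sqrt\rho)\le1/2$ and $v=s(\theta-\theta')\in\Theta$. Some run objects to none of $(\theta,t,0)$, $(\theta',t,0)$ and $(\theta,t,v)$.

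In that run both regrets are at most $\rho$, so $|\langle\bar a_t,\theta-\theta'\rangle|\le\rho/t$. Lemma 3 gives $\|v\|_{V_t}\le\Gamma/4$. Hence $\langle a-\bar a_t,\theta+v\rangle\le\rho/t$, and so

$$s\langle a-\bar a_t,\theta-\theta'\rangle\le\Delta_\theta(a)+\rho/t.$$

It follows that

$$\Delta_{\theta'}(a)\le(\Delta_\theta(a)+\rho/t)(1+12\sqrt\rho/\Gamma).$$

Conclude as in Part 1 of Theorem 5, using $2(1+12\sqrt2)<40$. $\square$

## D PROOF OF THEOREM 8

For $z=(h,s,a)$, let $c(z)=V_h^*(s)-Q_h^*(s,a)\in[0,2H]$ be the gap in the optimal value functions under $\theta^*$. Telescoping the Bellman equations gives $\Delta(\pi)=\langle q_\pi,c\rangle$. Put $M_t(z)=\sum_{i\le t}q_{\pi_i}(z)$.

**Good event.** We require the following for all $t$ and $z$.

(a) The regret under $\theta^*$ is at most $R(t)$. This fails with probability at most $T\delta$.

(b) $N_t(z)\le2M_t(z)+\Gamma^2/2$ and $M_t(z)\le2N_t(z)+\Gamma^2$. An episode visits $z$ at most once, so $\exp(N_t-(e-1)M_t)$ and $\exp((1-1/e)M_t-N_t)$ are supermartingales. Hence (b) fails with probability at most $2|Z|T\delta$.

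(c) With $x=\Gamma/(2\sqrt{N_t(z)+\Gamma^2})$, the played policies have regret at most $R(t)$ under $\theta^*+x\mathbf 1_z$. For each fixed value of $N_t(z)$, this alternative is fixed. The proof of Lemma 1 applies with $B=x^2N_t(z)\le\Gamma^2/4$, because the transition probabilities cancel in the likelihood ratio. Hence (c) fails with probability at most $|Z|T(T+1)\delta^{1/4}$.

The total failure probability is at most $3|Z|T^2\delta^{1/4}$.

**Lower bound.** By (a), $c(z)M_t(z)\le R(t)$. By (b), $c(z)N_t(z)\le2R(t)+H\Gamma^2\le3R(t)$. So $c\le\hat c$.

**Upper bound.** Fix $t$, $z$ and $\pi$, and write $N=N_t(z)$ and $R=R(t)$. Comparing the played policies with $\pi$ in (c) gives

$$t\big(xq_\pi(z)-\Delta(\pi)\big)-xM_t(z)\le R.$$

By (b), $xM_t(z)\le\Gamma\sqrt{N+\Gamma^2}\le\Gamma\sqrt t+\Gamma^2\le2R$. Thus $xq_\pi(z)\le\Delta(\pi)+3R/t$.

The definition of $\hat c$ gives $\hat c(z)(N+\Gamma^2)\le3R+2H\Gamma^2\le5R$. Therefore

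$$\hat c(z)\le\sqrt{2H\hat c(z)}\le2x\sqrt{10HR}/\Gamma.$$

Combining the last two bounds,

$$q_\pi(z)\hat c(z)\le6\sqrt{10H}\,\frac{\sqrt R}\Gamma\Big(\Delta(\pi)+\frac Rt\Big).$$

Sum over $z$, minimize over $t$, and use $6\sqrt{10}<19$. $\square$
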